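\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}

\title{\bf On the Choudhary--Kuchibhotla estimate for the L\'evy concentration function of Gaussian quadratic forms: a short proof with the sharp exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the estimate of Choudhary and Kuchibhotla for
\[
Q_S(\e):=\sup_{x\in\mathbb R}\PP(x<S\le x+\e),\qquad
S:=\sum_{k=1}^\infty\big[\lambda_k(Z_k^2-1)+\mu_kZ_k\big],
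\]
with $Z_k$ independent standard Gaussians and $\lambda,\mu$ arbitrary real square summable sequences. The weighted AM--GM inequality bounds the infinite product in the characteristic function by a single power, and a chord of the exponential function handles the remaining factor. The original statement contains the factor $\exp(-\frac14\|\mu\|_2^2/\|\lambda\|_2^2)$. When no $\lambda_k^2$ exceeds $\|\lambda\|_2^2/2$, we prove that statement as it stands, with a smaller constant. Otherwise we show that it is false, and we prove it with $\frac14$ replaced by the best possible number.
\end{abstract}

\section{Introduction}
Let $X_1,\dots,X_n$ be an IID sample and let $h$ be a symmetric square integrable kernel. The centered second order $U$-statistic
\[
U_n=\binom n2^{-1}\sum_{i<j}\big[h(X_i,X_j)-\E h(X_1,X_2)\big]
\]
has a Gaussian limit if $h$ is non-degenerate and a weighted chi-square limit if $h$ is degenerate \citep[Section 5.5]{Serfling}. The family of random variables $S$ in the abstract contains both limits and interpolates between them. A Berry--Esseen bound that is uniform in the degeneracy therefore calls for a bound on $Q_S$ that is uniform in $\lambda$ and $\mu$.

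Such a bound is the main theorem of \citet{CK}, hereafter CK. Their proof rests on a long case analysis, and they ask in their concluding section for a more unified argument. This note provides one. Apart from Esseen's classical inequality, the estimates use only convexity and elementary integrals.

One number in CK's statement has to be changed. If the leading coefficient carries more than half of $\|\lambda\|_2^2$, their exponential factor decays too quickly, and $S=Z_1^2-1+7Z_1$ is a counterexample. In this range we obtain the optimal exponent. Outside it we obtain their exponent. The rest of the bound is unchanged, except that the constant $35$ becomes $16$.

\subsection{Organization}
\textbf{Section \ref{sec:lit}} describes earlier work and what we take from it, and \textbf{Section \ref{sec:not}} fixes notation. \textbf{Section \ref{sec:main}} states the results and explains the correction. \textbf{Section \ref{sec:sketch}} outlines the argument and proves the key pointwise inequality. \textbf{Section \ref{sec:app}} revisits a rank one $U$-statistic. \textbf{Section \ref{sec:proof}} proves Theorem \ref{thm:main}, using an integral estimate established in \textbf{Section \ref{app:lemma}} of the appendix, and \textbf{Section \ref{sec:conc}} concludes. The other two appendix sections derive the user-friendly bound and show that the exponent is optimal. Theorem \ref{thm:main} does not depend on them.

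\section{Literature Review}\label{sec:lit}
For nonnegative weights, \citet{GNSU} bound the density of $S$ by Fourier inversion and H\"older's inequality. \citet{BNU} obtain two-sided bounds. Their Lemma 3 is the closest precedent for our method. It shows, by concavity of the logarithm, that $\prod_k(1+\lambda_k^2u^2)\ge(1+u^2/j)^j$ if $\|\lambda\|_2=1$ and every $\lambda_k^2\le 1/j$, for an integer $j$. Our Lemma \ref{lem:power} is a version of the case $j=3$ that places no restriction on the weights.

CK allow arbitrary signs and sizes. Following \citet{GNSU}, they apply H\"older's inequality with one factor for each $\lambda_k$. They estimate each of the resulting integrals after a nonlinear substitution, and then bound the infinite product of these estimates in five subcases. Their Gaussian term uses a concentration inequality for log-concave laws. We bound the product \emph{before} integrating, which removes all of these steps except for one use of H\"older's inequality, with the same weights, on three powers of $u$. From CK we keep the use of Esseen's inequality and the point at which the integral is split. The idea of setting aside a dominant first coordinate comes from \citet{BNU} and is also used by CK.

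More recent bounds appear in \citet[Appendix B]{Wang} and \citet[Section 7.1]{Zhilova} for nonnegative weights, and in \citet[Lemma 5.1]{Liu} for finite rank, with constants depending on the eigenvalues. We know of no other proof of CK's estimate.

\section{Notation}\label{sec:not}
We use the notation of CK. The sequences $\lambda,\mu\in\ell^2$ are not both zero, and $|\lambda_1|\ge|\lambda_2|\ge\cdots$. Put
\[
\Lambda_j^2:=\sum_{k\ge j}\lambda_k^2,\qquad
\frac1{p_k}:=\frac{\lambda_k^2}{\Lambda_1^2}\quad(k\ge1),\qquad
\frac1{q_k}:=\frac{\lambda_k^2}{\Lambda_2^2}\quad(k\ge2),
\]
whenever the denominators are nonzero. The sequences $p_k$ and $q_k$ are nondecreasing, the reciprocals of each sum to $1$, and $p_k\ge k$. The value $\infty$ is allowed, and any factor raised to the power $1/\infty=0$ is read as $1$. We write $\phi_X(t):=\E e^{itX}$ and
\[
\bar x:=\min\{x,3\}.
\]

\section{The Main Estimate and its Properties}\label{sec:main}

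\begin{thm}[General Estimate]\label{thm:main}
The series $S$ converges almost surely. With $\kappa:=\min\{p_1,2\}/8$, we have for all $\e>0$
\begin{equation}\label{eq:main}
Q_S(\e)\le16\,\e\left[\frac1{(\Lambda_1^2+\|\mu\|_2^2)^{1/2}}
+\ind{\e\le2\Lambda_1}\exp\left(-\kappa\frac{\|\mu\|_2^2}{\Lambda_1^2}\right)\I(\e,\lambda)\right].
\end{equation}
The second term is absent if $\Lambda_1=0$. Otherwise $\I$ may be taken from any applicable line of
\begin{equation}\label{eq:I}
\I(\e,\lambda)=
\begin{cases}
\Lambda_1^{-1}A_{p,1}^{1/p_1}A_{p,2}^{1/p_2},&p_1>2,\\[3pt]
\Lambda_1^{-1}\big[\log(2\Lambda_1/\e)\big]^{1/2+1/p_2},&p_1=2,\\[3pt]
\Lambda_1^{-1}B_{p,1}^{1/p_1}A_{p,2}^{1/p_2},&1\le p_1<2,\\[3pt]
(\Lambda_1\Lambda_2)^{-1/2}\big(1+\ind{\e\le2\Lambda_2}\,C_{q,2}\big),&1\le p_1<2,\ q_2>1,
\end{cases}
\end{equation}
where
\[
A_{p,i}=\frac{1-(\frac{\e}{2\Lambda_1})^{p_i/2-1}}{1/2-1/p_i},\qquad
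B_{p,1}=\frac{(\frac{\e}{2\Lambda_1})^{p_1/2-1}-1}{1/p_1-1/2},\qquad
C_{q,2}=\frac{1-(\frac{\e}{2\Lambda_2})^{(q_2-1)/2}}{1-1/q_2}.
\]
\end{thm}

\begin{thm}[User-friendly Estimate]\label{thm:friendly}
Inequality \eqref{eq:main} also holds with $32$ in place of $16$ and with $\I$ replaced by
\[
\J(\e,\lambda)=
\begin{cases}
\Lambda_1^{-1}(1/2-1/p_1)^{-1},&p_1>2,\\[3pt]
\Lambda_1^{-1}\big[\log(2\Lambda_1/\e)\big]^{1/2+1/p_2},&p_1=2,\\[3pt]
\Lambda_1^{-1}(1/p_1-1/2)^{-1}(\Lambda_1/\e)^{1/p_1-1/2},&1\le p_1<2,\\[3pt]
(\Lambda_1\Lambda_2)^{-1/2}(1-1/q_2)^{-1},&1\le p_1<2,\ q_2>1.
\end{cases}
\]
\end{thm}

\paragraph{Comparison with the bounds of CK.}
Theorems 1 and 2 of CK have the same $\I$ and $\J$, the constant $35$, and $1/4$ in place of $\kappa$. For $p_1\ge2$ we have $\kappa=1/4$, so their statements follow from ours. For every value $p_1<2$, the next result shows that their Theorem 1 fails and that $\kappa=p_1/8$ is the best possible replacement. It is proved in Section \ref{app:lower}.

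\begin{prop}[Optimality of the Exponent]\label{prop:sharp}
Fix $p\in[1,2)$. Suppose that \eqref{eq:main}, with constants $K$ and $c$ in place of $16$ and $\kappa$, holds for all $\e$, all $\mu$ and all $\lambda$ with $p_1=p$. Then $c\le p/8$.
\end{prop}

The discrepancy comes from the formula for $|\phi_S|$. CK have $2\mu_k^2t^2$ in the exponent where \eqref{eq:cf} below has $\mu_k^2t^2/2$. Once this is corrected, their argument gives $1/16$ instead of $1/4$. Their formula is the right one for $\sum_k[\lambda_k(Z_k^2-1)+2\mu_kZ_k]$. For that variable, Theorem \ref{thm:main} gives their printed bound for every $p_1$, since $4\kappa\ge1/2$.

\section{Sketch of the Proof}\label{sec:sketch}
Scale so that $\Lambda_1=1$. Esseen's inequality reduces the problem to integrating $|\phi_S(u/2)|$ over $0\le u\le2/\e$. This function is the product of
\[
F(u):=\prod_{k\ge1}(1+u^2/p_k)^{-1/4}
\]
and an exponential factor that depends on $\mu$. We bound each factor pointwise.

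For $u\le1$ the exponential factor lies below a Gaussian curve. For $u\ge1$ convexity bounds it by $e^{-\kappa\|\mu\|_2^2}$ plus a multiple of $u^{-2}$. The Gaussian curve and the term in $u^{-2}$ are integrable without any help from $F$, and they give the first term of \eqref{eq:main}.

For $F$, we let the $k$th coordinate count as $\min\{1,3/p_k\}$ degrees of freedom. Then $F$ decays at least as fast as a chi-square characteristic function with the total number of degrees of freedom.

\begin{lemma}\label{lem:power}
Let $r_k\in[1,\infty]$ satisfy $\sum_k1/r_k=1$, and put $d:=\sum_k\bar r_k/r_k$. Then
\[
\prod_k(1+u^2/r_k)^{-1/4}\le\tfrac52\,u^{-d/2}\qquad\text{for all }u>0.
\]
\end{lemma}
\begin{proof}
For $x>0$ and $\theta\in[0,1]$, the weighted AM--GM inequality gives $x^\theta\le1+\theta x$. With $x=u^2/3$ and $\theta=\bar r_k/r_k$, this yields $(u^2/3)^{\bar r_k/r_k}\le1+u^2/r_k$. Multiply over $k$, raise to the power $-1/4$, and use $3^{d/4}\le3^{3/4}<5/2$.
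\end{proof}

Up to normalization, $A_{p,i}$, $B_{p,1}$, $C_{q,2}$ and the logarithm in \eqref{eq:I} are themselves integrals of powers. Integrating Lemma \ref{lem:power} therefore leads directly to $\I$.

\begin{lemma}\label{lem:int}
If $\Lambda_1=1$ and $\e\le2$, then $\displaystyle\int_1^{2/\e}F(u)\dd u\le6\,\I(\e,\lambda)$.
\end{lemma}
The proof is in Section \ref{app:lemma}.

\section{Applications}\label{sec:app}
Take $h(x,y)=xy$, with data of mean $\theta$ and variance $\sigma^2$, and put $\tau=\sqrt n\,\theta/\sigma$. The approximant of $nU_n/\sigma^2$ in Section 6.1 of CK is $S=Z_1^2-1+2\tau Z_1$. Here $\Lambda_1=p_1=1$ and $\I\le2\sqrt{2/\e}$, so Theorem \ref{thm:main} gives
\[
Q_S(\e)\le16\left[\frac{\e}{\sqrt{1+4\tau^2}}+2\sqrt{2\e}\;e^{-\tau^2/2}\right].
\]
The factor $e^{-\tau^2/2}$ replaces their $e^{-\tau^2}$. The transition they describe, from chi-square to Gaussian behavior as $|\tau|$ grows, is unaffected.

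\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
\begin{proof}
We proceed in five steps.
\begin{enumerate}
\item \textbf{Convergence and the Fourier Bound.}
The summands of $S$ are independent and centered, and their variances $2\lambda_k^2+\mu_k^2$ are summable. Hence the series converges almost surely. A Gaussian integral gives
\[
\E e^{it(\lambda_kZ_k^2+\mu_kZ_k)}=(1-2i\lambda_kt)^{-1/2}\exp\left(-\frac{\mu_k^2t^2/2}{1-2i\lambda_kt}\right),
\]
so by independence and dominated convergence
\begin{equation}\label{eq:cf}
|\phi_S(t)|=\prod_{k\ge1}(1+4\lambda_k^2t^2)^{-1/4}\exp\left(-\frac{\mu_k^2t^2/2}{1+4\lambda_k^2t^2}\right).
\end{equation}
Esseen's inequality \citep[Lemma 1.16]{Petrov} states that every real random variable $X$ satisfies
\begin{equation}\label{eq:esseen}
Q_X(\e)\le\Big(\frac{96}{95}\Big)^2\e\int_{-1/\e}^{1/\e}|\phi_X(t)|\dd t
=\Big(\frac{96}{95}\Big)^2\e\int_0^{2/\e}|\phi_X(u/2)|\dd u.
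\end{equation}

\item \textbf{Normalization.}
If $\Lambda_1=0$, then $S$ is Gaussian and $Q_S(\e)\le\e/\|\mu\|_2$. Otherwise we may assume $\Lambda_1=1$, since both sides of \eqref{eq:main} are invariant under a common rescaling of $\lambda,\mu,\e$. Put
\[
m:=\|\mu\|_2,\qquad w:=\max\{\lambda_1^2,\tfrac12\}\in[\tfrac12,1],\qquad b:=\frac{m^2}{8w}=\kappa m^2 .
\]
Since $\lambda_k^2\le w$ for all $k$, \eqref{eq:cf} gives
\[
|\phi_S(u/2)|\le F(u)N(u),\qquad N(u):=\exp\left(-\frac{m^2u^2}{8(1+wu^2)}\right).
\]
Note that $F\le1$.

\item \textbf{The Range $u\le1$.}
Here $N(u)\le e^{-m^2u^2/16}$. Thus $J:=\int_0^1FN\dd u$ satisfies both $J\le1$ and $mJ\le2\sqrt\pi$. It follows that $(1+m^2)J^2\le1+4\pi<16$, that is,
\begin{equation}\label{eq:small}
\int_0^1FN\dd u\le\frac4{\sqrt{1+m^2}}.
\end{equation}

\item \textbf{The Range $u\ge1$.}
Put $y:=1/(1+wu^2)$, so that $y\le2/3$ and $y\le2u^{-2}$. Then $N(u)=e^{-b(1-y)}$. This is a convex function of $y$, equal to $e^{-b}$ at $y=0$ and to $e^{-b/3}$ at $y=2/3$. It lies below its chord, so
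\[
N(u)\le e^{-b}+\tfrac32\,y\,e^{-b/3}\le e^{-b}+3e^{-b/3}u^{-2}.
\]
Moreover $e^{2b/3}\ge1+m^2/12\ge(1+m^2)/12$, and $3\sqrt{12}<11$. For $\e\le2$ we obtain
\begin{equation}\label{eq:large}
\int_1^{2/\e}FN\dd u\le e^{-b}\int_1^{2/\e}F\dd u+\frac{11}{\sqrt{1+m^2}}.
\end{equation}

\item \textbf{Combining the Two Ranges.}
Insert \eqref{eq:small} and \eqref{eq:large} into \eqref{eq:esseen} and apply Lemma \ref{lem:int}:
\[
Q_S(\e)\le\Big(\frac{96}{95}\Big)^2\e\left[\frac{15}{\sqrt{1+m^2}}+6\cdot\ind{\e\le2}\,e^{-\kappa m^2}\,\I(\e,\lambda)\right].
\]
Since $15\,(96/95)^2<16$, this proves \eqref{eq:main}.\qedhere
\end{enumerate}
\end{proof}

\section{Conclusion and Future Work}\label{sec:conc}
The cases in Theorem \ref{thm:main} are needed only to match the form of CK's bound. Using Lemma \ref{lem:power} instead of Lemma \ref{lem:int} in the last step shows that \eqref{eq:main} also holds with $\I$ replaced by the single expression
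\[
\frac1{\Lambda_1}\int_1^{2\Lambda_1/\e}u^{-d/2}\dd u,\qquad d=\sum_{k\ge1}\min\Big\{1,\frac{3\lambda_k^2}{\Lambda_1^2}\Big\}.
\]
Like CK's, our argument uses only $|\phi_S|$ and so cannot detect the signs of the $\lambda_k$. It does not address their questions about sign-sensitive estimates and matching lower bounds in all regimes.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theHsection}{S.\arabic{section}}
\begin{center}\Large\bf Appendix\end{center}

\section{Proof of Lemma \ref{lem:int}}\label{app:lemma}
\begin{proof}
Write $R:=2/\e$. We may assume $R>1$.
\begin{description}
\item[The first three lines of \eqref{eq:I}.]
Let $G(r):=\int_1^Ru^{-r/2}\dd u$. This function is decreasing, with
\[
G(2)=\log R,\qquad G(r)=\frac{1-R^{1-r/2}}{r/2-1}\quad(r\ne2),\qquad G(3)\le2 .
\]
Apply Lemma \ref{lem:power} with $r_k=p_k$. Since $p_k\ge3$ for $k\ge3$, we have $d=\bar p_1/p_1+\bar p_2/p_2+3\rho$, where $\rho:=1-1/p_1-1/p_2\in[0,1]$. By H\"older's inequality,
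\[
\int_1^RF\dd u\le\tfrac52\,G(d)\le\tfrac52\,G(\bar p_1)^{1/p_1}G(\bar p_2)^{1/p_2}G(3)^\rho
\le5\,G(\bar p_1)^{1/p_1}G(\bar p_2)^{1/p_2}.
\]
If $p_1=2$, then $G(\bar p_2)\le G(\bar p_1)=\log R$, which gives the second line. If $p_1\ne2$, then $p_2>2$, and the first and third lines follow from
\[
G(\bar p_i)\le A_{p,i}\quad(2<p_i<\infty),\qquad G(\bar p_1)=B_{p,1}/p_1\le B_{p,1}\quad(p_1<2).
\]
For the bound by $A_{p,i}$, compare numerators using $\bar p_i\le p_i$, and denominators using $\bar p_i/2-1\ge1/2-1/p_i$.

\item[The fourth line of \eqref{eq:I}.]
Since $p_1<2$, the first factor of $F(u)$ is at most $2^{1/4}u^{-1/2}$. In the variable $v=\Lambda_2u$, the other factors form $\prod_{k\ge2}(1+v^2/q_k)^{-1/4}$. We bound this by $1$ for $v\le1$. For $v\ge1$ we bound it by $\frac52v^{-\bar q_2/2}$, using Lemma \ref{lem:power} with $r_k=q_k$, for which $d\ge\bar q_2$. Hence
\[
\int_1^RF\dd u\le\frac{2^{1/4}}{\Lambda_2^{1/2}}
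\left[\int_0^1v^{-1/2}\dd v+\tfrac52\,\ind{\e\le2\Lambda_2}\int_1^{\Lambda_2R}v^{-(1+\bar q_2)/2}\dd v\right].
\]
The first integral equals $2$. When $\e\le2\Lambda_2$, the second equals
\[
2\,\frac{1-(\Lambda_2R)^{(1-\bar q_2)/2}}{\bar q_2-1}\le2\,C_{q,2},
\]
because $\bar q_2\le q_2$ and $\bar q_2-1\ge1-1/q_2>0$. Finally, $5\cdot2^{1/4}<6$.\qedhere
\end{description}
\end{proof}

\section{Proof that Theorem \ref{thm:main} implies Theorem \ref{thm:friendly}}
\begin{proof}
It is enough to show that $\I\le2\J$ when $\Lambda_1=1$ and $\e\le2$. The second lines agree. For the fourth lines, use $1+C_{q,2}\le2/(1-1/q_2)$.

For $p_1\ne2$, put $M:=|1/2-1/p_1|^{-1}\ge2$. Since $1/p_2\le\min\{1/p_1,1-1/p_1\}$, we have $A_{p,2}^{1/p_2}\le M^{1/p_2}\le M^{1-1/p_1}$. If $p_1>2$, then $A_{p,1}\le M$, so $\I\le M=\J$. If $p_1<2$, then $B_{p,1}\le M(2/\e)^{1-p_1/2}$, so the third lines satisfy $\I\le M(2/\e)^{1/p_1-1/2}\le\sqrt2\,\J$.
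\end{proof}

\section{Concentration Function Lower Bounds}\label{app:lower}
\begin{proof}[Proof of Proposition \ref{prop:sharp}]
We take $\Lambda_1=1$ and $\mu=(m,0,0,\dots)$ with $m>0$.
\begin{description}
\item[Case 1: ($p=1$)]
Let $\lambda=(1,0,0,\dots)$. Then $S$ is a translate of $(Z_1+m/2)^2$ and $\I\le2\sqrt{2/\e}$. The assumed inequality gives
\[
\PP\big(|Z_1+m/2|\le\sqrt\e\big)\le K\big[\e+2\sqrt{2\e}\,e^{-cm^2}\big].
\]
Divide by $\sqrt\e$ and let $\e\to0$. The left side tends to $\sqrt{2/\pi}\,e^{-m^2/8}$, so
\[
e^{(c-1/8)m^2}\le2\sqrt\pi\,K .
\]
Since $m$ is arbitrary, $c\le1/8$. For $K=35$ and $c=1/4$, the last display already fails at $m=7$, where its left side exceeds $450$ and its right side is below $125$.

\item[Case 2: ($1<p<2$)]
We use a noncentral variant of the example $Z_1^2-Z_2^2$ in Section S.3 of CK. Let $\alpha:=p^{-1/2}$ and $\beta:=(1-1/p)^{1/2}<\alpha$. For $0<\delta\le1/2$, take
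\[
\lambda=\big(\alpha,\,-\beta\sqrt{1-\delta},\,\beta\sqrt\delta,\,0,\dots\big).
\]
Then $p_1=p$, $\Lambda_2=\beta$ and $q_2=1/(1-\delta)\in(1,2]$. For $\e\le2\beta$, the inequality $1-e^{-x}\le x$ gives $C_{q,2}\le\log(2\beta/\e)$. As $\delta\to0$, a translate of $S$ converges almost surely to
\[
\alpha\Big(Z_1+\frac m{2\alpha}\Big)^2-\beta Z_2^2=Y_+Y_-,\qquad
Y_\pm:=\sqrt\alpha\Big(Z_1+\frac m{2\alpha}\Big)\pm\sqrt\beta\,Z_2 .
\]
By Fatou's lemma, the assumed inequality with the fourth line of \eqref{eq:I} yields
\[
\PP(0<Y_+Y_-<\e)\le K\e\Big[1+\beta^{-1/2}e^{-cm^2}\big(1+\log(2\beta/\e)\big)\Big].
\]
The pair $(Y_+,Y_-)$ has a continuous density, whose value at the origin is $g:=e^{-pm^2/8}/(4\pi\sqrt{\alpha\beta})$. This density is at least $g/2$ on some square $(0,\eta)^2$. For $\e<\eta^2$ it follows that
\[
\PP(0<Y_+Y_-<\e)\ge\frac g2\int_{\e/\eta}^{\eta}\frac\e x\dd x=\frac g2\,\e\log\frac{\eta^2}\e .
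\]
Divide both bounds by $\e\log(1/\e)$ and let $\e\to0$. We get $g/2\le K\beta^{-1/2}e^{-cm^2}$ for every $m$, which forces $c\le p/8$.\qedhere
\end{description}
\end{proof}

\end{document}
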